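# A Short Proof of the Regret and Communication Bounds for Federated Combinatorial Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Chen, Xu and Kong [2026] state regret and communication bounds for federated causal bandits in which agents are clustered separately on each block of edge weights. We give a short proof that these bounds are attainable under their assumptions, with a communication bound smaller by a factor of the block size. The server fits all blocks by one least-squares regression, and each agent maximizes its predicted reward minus a quadratic penalty. Regret then depends on the sum of the agents' squared errors, which an orthogonal projection controls. Our protocol differs from their FedSCuB. Some change is needed: with its alternating minimization solved exactly and a fixed tie-breaking order, FedSCuB has linear regret on a seven-node example.

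## 1 INTRODUCTION

In a causal bandit [Lattimore et al., 2016], a learner repeatedly intervenes on a causal graph to increase the mean of a target variable. Feng and Chen [2023] allow several nodes to be set at once. Wu et al. [2026] introduce a federated version, FedCCB, in which two agents may agree on one block of weights and disagree on another. Their main result, Theorem 4.2, asserts that each cluster $C$ contributes $\tilde O(\sqrt{T|C|})$ regret, at a communication cost independent of the horizon $T$.

The difficulty is that an agent observes only the sum of the contributions of its blocks. FedSCuB reconstructs the summands by alternating minimization and builds a confidence set for each block. Its analysis treats the reconstruction error as conditionally centered noise (their Lemma E.1). However, the estimates are fixed once the past is given, so their errors need not average out.

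We avoid reconstructing the summands. Clustering restricts the agents' weights to a linear subspace, and least squares over that subspace has small total prediction error even when individual blocks are poorly identified. A reward-biased selection rule needs no other guarantee. Our contributions are as follows.

- We prove both bounds of the main theorem for this protocol, on arbitrary graphs and with arbitrary blocks and cluster sizes (Theorem 4.2). The proof is in Appendices B–D and uses only three standard concentration inequalities.
- We show that the statement fails for FedSCuB as specified in Appendix F (Theorem 4.4). What we establish is therefore the attainability of the bounds, rather than a guarantee for the original algorithm.

## 2 PROBLEM FORMULATION

There are $M$ agents, a server, and a known directed acyclic graph with $N$ nodes, maximum in-degree $D$ and target $Y$. As in the experiments of Wu et al., the only root is a constant $X_1\equiv1$; a random source variable is a child of $X_1$. Sums over $X$ range over the other nodes. We write $d_X=|\boldsymbol{Pa}(X)|$ and $\lg=\log_2$.

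Given parent values $V\in[0,1]^{d_X}$, node $X$ of agent $m$ takes the value
$$\theta_{m,X}\cdot V+\eta\in[0,1].$$
The weights are nonnegative, and $\eta$ has mean zero given the preceding nodes. Taking $V$ to be all ones shows that $\theta_{m,X}$ lies in $\Theta_X=\{\vartheta\ge0:\|\vartheta\|_1\le1\}$. Each agent uses fresh, independent randomness in each round.

Without intervention, every parent vector satisfies $\mathbb E[VV^\top]\succeq\lambda_cI$, where $0<\lambda_c\le1$. Wu et al. also impose this condition on the free parents under interventions, which we do not need.

**Cluster Structure.** The parents of $X$ are split into $L_X$ known blocks, of sizes $d_l$. For each block, the agents are partitioned into unknown clusters. Let $\mathcal C_X$ list the clusters of all blocks of $X$, with multiplicity, and let $d_C$ be the size of the block to which $C$ belongs.

**Assumption 2.1** (Proximity). If $m,n$ share a cluster of block $l$, then $\|\theta^{(l)}_{m,X}-\theta^{(l)}_{n,X}\|\le\epsilon\le1/(M\sqrt{DT})$.

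**Assumption 2.2** (Separation). Otherwise this distance is at least $\gamma>0$.

No such distance exceeds $2$, so we take $\gamma\le2$. As in Wu et al., $\gamma$ and $\lambda_c$ are known.

**The FedCCB Setting.** In round $t$, agent $m$ sets a collection $S_m(t)$ of at most $K$ non-target nodes to $1$ and observes every node. Let $\mu(S,\vartheta)$ be the mean of $Y$ under intervention $S$ and weights $\vartheta$. Define
$$\mathrm{Reg}=\sum_{t\le T}\sum_{m\le M}r_{m,t},\qquad r_{m,t}=\max_{|S|=K}\mu(S,\theta_m)-\mu(S_m(t),\theta_m).$$
The regret $R(T)$ of Wu et al. is the expectation of this sum. The communication cost $\mathrm{Com}$ counts the scalars exchanged with the server.

## 3 METHODOLOGY

### 3.1 INDEPENDENT EXPLORATION PHASE

Fix $\delta\in(0,1)$ and put
$$\iota=\ln\frac{7MND}{\delta},\qquad T_0=\Big\lceil\frac{64D\iota}{\lambda_c\gamma^2}\Big\rceil .$$
Each agent observes $T_0$ rounds without intervening. It regresses every node on all its parents by ordinary least squares and uploads the estimates. We assume $T_0<T$, since otherwise $\mathrm{Reg}\le MT_0$ with no communication.

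### 3.2 CLUSTER ESTIMATION

For each block, the server joins two agents if their estimates on that block are within distance $\gamma/2$. The estimated clusters are the connected components.

### 3.3 COLLABORATIVE LEARNING PHASE

Everything except arm selection is done separately for each node. Fix $X$, drop it from the notation, and set
$$\Lambda=\lceil d\lg(1+T)\rceil,\qquad a_m=\sum_{C\ni m}|C|^{-1/2}.$$
The server sends agent $m$ the number $B_m\in\{2^i:i\in\mathbb Z\}$ determined by
$$\frac1{2\Lambda a_m}<B_m\le\frac1{\Lambda a_m}.\tag{1}$$
The agents with $B_m=B$ form the *class* $A_B$.

**Data Sets.** Each agent keeps three data sets, at levels $1$, $2$ and $3$. Each starts as a copy of the agent's exploration pairs $(v,x)$ of parent values and response. Its Gram matrix is $\sum vv^\top$.

For a class with $B\ge1$, put $w=\lceil T/(\Lambda B^2)\rceil$. Cut the remaining rounds into level-1 windows of length $Bw$, and cut these into level-2 windows of length $w$. A data set of level $j\le2$ is *open* while its Gram determinant is at most twice its value at the start of the current level-$j$ window. If $B<1$, these two data sets are never open. Level 3 is always open, and its windows are single rounds.

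At the start of each round, the agent selects its lowest open level. Unless it intervenes on $X$, it adds the new pair to that data set alone.

**Joint Least Squares.** A *pool* consists of the level-1 data sets of a class, or its level-2 data sets, or a single level-3 data set. For a pool with agent set $A$, the estimate $(\hat\theta_m)_{m\in A}$ minimizes
$$\sum_{m\in A}\ \sum_{(v,x)\text{ of }m}(x-v\cdot\vartheta_m)^2,\tag{2}$$
subject only to $\vartheta_m^{(l)}=\vartheta_n^{(l)}$ whenever $m,n$ share a cluster of block $l$.

Let $\mathcal E$ be the event that all clusters are recovered and that every exploration Gram matrix is at least $DI$. Call a random variable $\xi\ge0$ *light* if $\mathbb P(\xi>x)\le e^{-x}$ for all $x\ge0$. In particular, $\mathbb E\xi\le1$.

**Lemma 3.1** (Total error of a pool). *For each pool there is a light $\xi$ such that, on $\mathcal E$, its estimates and Gram matrices $G_m$ satisfy at the start of every round $t>T_0$*
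$$\sum_{m\in A}\|\hat\theta_m-\theta_m\|_{G_m}^2\le2\beta(A)+\xi,\qquad \beta(A)=\sum_{C\in\mathcal C_X}d_C\lg(1+|C\cap A|T).$$

The proof is in Appendix C. Note that $\beta(\{m\})\le\Lambda$.

**Arm Selection.** For each node $X$, let $\hat\theta_X$ and $G_X$ be agent $m$'s estimate and its own Gram matrix at the selected level, both taken at the start of that level's current window. With $\kappa_X=B_{m,X}/\sqrt T$, the agent plays the set $S$ from a maximizer of
$$\mu(S,\vartheta)-\sum_X\kappa_X\|\vartheta_X-\hat\theta_X\|_{G_X}^2\qquad\text{over }|S|=K,\ \vartheta\in\prod_X\Theta_X.\tag{3}$$

**Communication Protocol.** Agents with $B\ge1$ first upload their exploration statistics $\sum vv^\top$ and $\sum vx$. When an agent first selects level $j\le2$ within a level-$j$ window, it downloads its estimate. At the end of that window it uploads its level-$j$ statistics. In other windows its level-$j$ data do not change, so the server can solve (2) exactly at every window boundary. Level 3 is computed locally.

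## 4 THEORETICAL RESULTS

**Theorem 4.1** (Clustering correctness). *$\mathbb P(\mathcal E)\ge1-3\delta/7$.*

**Theorem 4.2** (Regret and communication cost). *Define*
$$F(x)=MT_0+20\sum_X\sum_{C\in\mathcal C_X}\sqrt{T|C|}\,\Big(\Lambda_X(\Lambda_X+x)+\lg(1+|C|T)\Big).$$
*Then $\mathbb E[\mathrm{Reg}\,\mathbf 1_{\mathcal E}]\le F(1)$. With probability at least $1-\delta$, the event $\mathcal E$ holds and $\mathrm{Reg}\le F(\iota)$. On $\mathcal E$,*
$$\mathrm{Com}=O\Big(M\sum_Xd_X+\sum_X\sum_{C\in\mathcal C_X}d_C^2|C|^{3/2}\Big).$$

The proofs are in Appendices B and D.

*Remark 4.3.* In our notation, the bounds stated by Wu et al. are
$$R(T)=O\Big(\sum_{X,l}\frac{M\tilde\sigma_X^2\psi_X^{(l)}}{\lambda_c\gamma^2}+\sum_Xd_X^2\sum_{C\in\mathcal C_X}\sqrt{T|C|}\big(\sqrt{d_C}\log(|C|T)+\log^2(|C|T)\big)\Big),\tag{4}$$
$$\mathrm{Com}=O\Big(M\sum_{X,l}d_l^2+\sum_X\sum_{C\in\mathcal C_X}d_C^3|C|^{3/2}\Big).\tag{5}$$
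Here $\tilde\sigma_X^2$ and $\psi_X^{(l)}$ are the variance and noncentrality parameters of their clustering test. Appendix E checks that $MT_0$ is at most a constant times the first term of (4). The rest of $F(1)$ is covered by the $\log^2$ term alone.

Thus, conditionally on an event of probability at least $1-\delta$, the expected regret satisfies (4) and the communication satisfies (5). Conditioning costs a factor of at most $7/4$. Our pathwise bound also displays the confidence logarithm $\iota$, which their final bound absorbs into $\log(|C|T)$.

**Comparison to the Prior Proof.** Clustering by distance removes the two-sided noncentral $\chi^2$ analysis. One use of Pythagoras' theorem replaces the decomposition of the alternating-minimization error and the separate heterogeneity estimate. Rule (3) gives a single inequality valid in every round, so no block confidence sets are needed. The added ingredients are the three data sets and the classes, which require one count of determinant doublings and one geometric sum.

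### 4.1 LOWER BOUND FOR FEDSCUB

**Theorem 4.4.** *Run FedSCuB with its alternating-minimization equations solved exactly. There are a seven-node instance with $M=1$, $K=2$ and $\lambda_c>0$, and a fixed tie-breaking order, for which every round after exploration has regret $1/20$. This holds for every exploration length, regularizer, confidence level and initial estimate with entries in $[0,1]$.*

The proof is in Appendix F. It is not used for Theorem 4.2.

## 5 RELATED WORK

**Causal and Clustered Bandits.** The model, the three-phase design and the target bounds are due to Wu et al. [2026], building on Blaser et al. [2024]. We know of no other proof of these bounds. Inequality (7) below is a form of the smoothness lemma of Feng and Chen [2023]. Clustering by distances between estimates appears in Gentile et al. [2014].

**Reward Biasing and Multi-task Bandits.** Rule (3) is the reward-biased principle of Kumar and Becker [1982], developed for linear bandits by Hung et al. [2021] and for reinforcement learning by Liu et al. [2023]. Lemma D.1 adapts the argument of the latter two works. Hu et al. [2021] control multi-task regret through the total error of a joint regression, choosing all tasks' actions together. Using a penalty lets the agents choose separately.

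**Federated Linear Bandits.** Determinant doubling comes from Abbasi-Yadkori et al. [2011], and Wang et al. [2020] use a determinant trigger to make communication independent of $T$. Keeping separate data sets by level goes back to Auer [2002]; see Fan et al. [2023] for a federated version. Our fixed windows avoid the bias of asynchronous uploads pointed out by He et al. [2022].

## 6 CONCLUSION AND LIMITATIONS

The FedCCB bounds follow from the total prediction error of a joint regression, without isolating any block's contribution. Like FedSCuB, our protocol assumes exact maximization over interventions and weights, and we make no claim about its running time. Theorem 4.4 concerns the stated implementation and does not rule out other repairs of FedSCuB.

# APPENDIX

## A TECHNICAL LEMMAS

**Lemma A.1** [Hoeffding, 1963]. *A centered variable $\eta$ in an interval of length $1$ is $\frac12$-sub-Gaussian: $\mathbb Ee^{s\eta}\le e^{s^2/8}$. For independent such variables, $\mathbb P(|\sum c_i\eta_i|\ge r)\le2\exp(-2r^2/\sum c_i^2)$.*

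**Lemma A.2** [Tropp, 2012, Theorem 1.1]. *Let $G$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, with $\mathbb EG\succeq uI$. Then $\mathbb P(\lambda_{\min}(G)\le u/2)\le de^{-u/(8R)}$.*

**Lemma A.3** [Abbasi-Yadkori et al., 2011, Theorem 1]. *Let $z_i$ be predictable vectors and $\eta_i$ adapted, conditionally $\frac12$-sub-Gaussian variables. Put $H_n=\sum_{i\le n}z_iz_i^\top$ and $s_n=\sum_{i\le n}z_i\eta_i$. There is a light $\xi$ such that, for all $n$,*
$$2\|s_n\|^2_{(I+H_n)^{-1}}\le\tfrac12\ln\det(I+H_n)+\xi .$$

## B PROOF OF THEOREM 4.1

Fix an agent and a node, and let $G$ be the exploration Gram matrix. Since $\|V\|^2\le D$, Lemma A.2 gives $G\succeq\frac12T_0\lambda_cI\succeq DI$ except with probability $De^{-\iota}$.

Condition on parent vectors for which this holds. The noises remain independent and centered. Coordinate $i$ of the estimation error is $\sum_tc_t\eta_t$, where $c_t=(G^{-1}V_t)_i$ and $\sum_tc_t^2=(G^{-1})_{ii}\le2/(T_0\lambda_c)$. By Lemma A.1, its absolute value is below $\gamma/(8\sqrt D)$ except with probability $2e^{-\iota}$.

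The total failure probability is at most $3MNDe^{-\iota}=3\delta/7$. Outside these failures, every estimate is within $\gamma/8$ of the truth. Moreover, $\epsilon^2\le1/T<1/T_0\le\gamma^2/64$. Estimated distances are therefore at most $3\gamma/8$ within clusters and at least $3\gamma/4$ between them. ∎

In Appendices C and D, classes and pools are defined from the true clusters, so they are deterministic. We also stop the process after round $T_0$ if $\mathcal E$ fails. Neither convention changes anything on $\mathcal E$.

## C PROOF OF LEMMA 3.1

Parametrize the subspace in (2) by one vector in $\mathbb R^{d_C}$ for each cluster $C$ meeting $A$. Then (2) is an ordinary regression. A pair $(v,x)$ of agent $m$ has the feature vector $z$ that carries each block of $v$ in the position of $m$'s cluster and is zero elsewhere. On $\mathcal E$, its Gram matrix $H=\sum zz^\top$ satisfies $H\succeq I$.

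Write the vector of responses as $f+\eta$, where $f$ has entries $v\cdot\theta_m$. Let $\Pi$ be the orthogonal projection onto the column space of the design. By Pythagoras' theorem,
$$\sum_{m\in A}\|\hat\theta_m-\theta_m\|^2_{G_m}=\|\Pi(f+\eta)-f\|^2=\|f-\Pi f\|^2+\|\Pi\eta\|^2 .$$

For the first term, assign to each cluster the true weights of one of its members. This approximates each of the at most $MT$ entries of $f$ within $\sqrt{dL_X}\,\epsilon$. Hence
$$\|f-\Pi f\|^2\le MTdL_X\epsilon^2\le L_X\le\beta(A).$$

For the second term, order the samples by round and then by agent, revealing the parents before the response. Whether a sample enters the pool is decided before its round, so Lemma A.3 applies. With $s=\sum z\eta$,
$$\|\Pi\eta\|^2=\|s\|^2_{H^{-1}}\le2\|s\|^2_{(I+H)^{-1}}\le\tfrac12\ln\det(I+H)+\xi\le\beta(A)+\xi .$$
The last step is Hadamard's inequality, since each diagonal entry of $H$ belonging to $C$ is at most $|C\cap A|T$. ∎

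## D PROOF OF THEOREM 4.2

Work on $\mathcal E$. Each data set starts with a Gram matrix $G_0\succeq dI$ and ends with one at most $G_0+dTI\preceq(1+T)G_0$. Therefore
$$\text{each Gram determinant grows by a total factor of at most }2^\Lambda.\tag{6}$$

For agent $m$, round $t>T_0$ and node $X$, let $G_X^+$ be the Gram matrix of the selected data set at the start of the round. Let $V_X$ be the parent vector then observed, and put
$$e_X=\|\hat\theta_X-\theta_{m,X}\|_{G_X},\qquad Z_X=\mathbf 1\{X\notin S_m(t)\}\,\|V_X\|^2_{(G_X^+)^{-1}}\in[0,1].$$
Write $\mathbb E_t$ for expectation given all earlier rounds.

**Lemma D.1** (One round). *$r_{m,t}\le\sum_X\big(2\kappa_Xe_X^2+\mathbb E_tZ_X/\kappa_X\big)$.*

*Proof.* Let $(S,\vartheta)$ maximize (3). Write $\theta=\theta_m$ and $\tilde e_X=\|\vartheta_X-\hat\theta_X\|_{G_X}$. Comparing the maximizer with the optimal intervention and the true weights gives
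$$r_{m,t}\le\mu(S,\vartheta)-\mu(S,\theta)+\sum_X\kappa_X(e_X^2-\tilde e_X^2).$$

Let $\Delta_X$ be the absolute difference between the means of $X$ under $(S,\vartheta)$ and $(S,\theta)$. It vanishes at the root and on $S$. Elsewhere, $\|\vartheta_X\|_1\le1$ gives
$$\Delta_X\le\max_{U\in\boldsymbol{Pa}(X)}\Delta_U+|(\vartheta_X-\theta_X)\cdot\mathbb E_tV_X|.$$
Put $h_X=\mathbf 1\{X\notin S\}\|\mathbb E_tV_X\|_{G_X^{-1}}$. Induction in topological order and Cauchy–Schwarz yield
$$\Delta_Y\le\sum_{X\notin S}|(\vartheta_X-\theta_X)\cdot\mathbb E_tV_X|\le\sum_Xh_X(e_X+\tilde e_X).\tag{7}$$
Since $h(e+\tilde e)\le\kappa e^2+\kappa\tilde e^2+h^2/(2\kappa)$, we obtain $r_{m,t}\le\sum_X(2\kappa_Xe_X^2+h_X^2/(2\kappa_X))$.

The selected data set is open, so the eigenvalues of $G_X^{-1}G_X^+$ are at least $1$ and have product at most $2$. Thus $G_X^+\preceq2G_X$, and Jensen's inequality gives $h_X^2\le2\mathbb E_tZ_X$. ∎

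From now on, fix a node $X$.

**Lemma D.2** (Counting windows). *An agent of class $B$ selects level 3 in at most $T/B^2$ rounds. If $B\ge1$, it communicates in at most $2\Lambda B$ windows.*

*Proof.* The case $B<1$ is trivial. Let $B\ge1$. By (6), each of the first two data sets closes in at most $\Lambda$ of its windows.

There are at most $\Lambda B$ level-1 windows. Level 2 is selected only inside those in which level 1 closes, hence in at most $\Lambda B$ level-2 windows. Level 3 is selected only inside the windows in which level 2 closes, and never in their first round. This leaves at most $\Lambda(w-1)\le T/B^2$ rounds. ∎

### REGRET

Exploration costs at most $MT_0$. We sum the contribution of $X$ in Lemma D.1 over agents and the remaining rounds, in three parts.

*The terms $\mathbb E_tZ/\kappa$.* Fix an agent. Each round multiplies the selected determinant by $1+Z\ge2^Z$, so (6) gives $\sum_tZ\le3\Lambda$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E\exp\sum_t(\frac12\mathbb E_tZ-Z)\le1$. By Markov's inequality, the positive part $\xi$ of this exponent is light. These terms therefore total at most $(6\Lambda+2\xi)\sqrt T/B_m$.

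*The terms $2\kappa e^2$ at level 3.* By Lemmas 3.1 and D.2, agent $m$ contributes at most
$$\frac{2B_m}{\sqrt T}\cdot\frac T{B_m^2}\,(2\Lambda+\xi)=(4\Lambda+2\xi)\frac{\sqrt T}{B_m}.$$

*The terms $2\kappa e^2$ at levels 1 and 2.* In any round, all agents of $A_B$ at a given level use the same solution of (2). By Lemma 3.1, each of the two pools contributes at most $2B\sqrt T\,(2\beta(A_B)+\xi)$ over all rounds.

The sum of these bounds is an affine function, with deterministic nonnegative coefficients, of at most $4M$ light variables. When they all equal $x$, its value is at most
$$\sqrt T\,(10\Lambda+4x)\sum_m\frac1{B_m}+\sqrt T\sum_{B:A_B\ne\emptyset}B\,\big(8\beta(A_B)+4x\big).\tag{8}$$
By (1),
$$\sum_m\frac1{B_m}\le2\Lambda\sum_ma_m=2\Lambda\sum_C\sqrt{|C|}.$$
If $A_B$ meets $C$, then (1) gives $B\le\sqrt{|C|}/\Lambda$. These powers of two sum to at most $2\sqrt{|C|}/\Lambda$. Since $1\le d_C\le\Lambda$,
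$$\sum_{B:A_B\ne\emptyset}B\,\big(8\beta(A_B)+4x\big)\le\sum_C\sqrt{|C|}\,\big(16\lg(1+|C|T)+8x\big).$$
Hence (8) is at most the term of $X$ in $F(x)$.

Light variables have mean at most $1$, so $\mathbb E[\mathrm{Reg}\,\mathbf 1_{\mathcal E}]\le F(1)$. Over all nodes, they are all at most $\iota$ except with probability $4MNe^{-\iota}\le4\delta/7$. Together with Theorem 4.1, this gives the pathwise bound.

### COMMUNICATION COST

At node $X$, uploading the initial estimate and receiving $B_m$ costs $d+1$ scalars per agent. An agent with $B_m<1$ exchanges nothing more. Any other agent makes at most $2\Lambda B_m+1\le3/a_m$ exchanges of $O(d^2)$ scalars. Its clusters satisfy $\sum_{C\ni m}d_C=d$, so Cauchy–Schwarz gives
$$\frac{d^2}{a_m}\le\sum_{C\ni m}d_C^2\sqrt{|C|}.$$
Summing over agents and nodes completes the proof. ∎

## E THE EXPLORATION TERM

We check the comparison in Remark 4.3. Put $\alpha=\delta/(M^2ND)$ and suppose $\alpha\le1/4$, as is the case if $M\ge2$ or $\delta\le1/2$.

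Wu et al. write $\psi=\psi_X^{(l)}$ with an inverse distribution function. We give it the meaning it has in their Lemmas A.4 and D.2: the noncentrality at which their $\chi^2$ test accepts with probability $\alpha/(k-1)$, where $k$ is the number of clusters of the block. For $k=1$ this is undefined, and we read the denominator as $1$. Their threshold makes the rejection probability at noncentrality zero at most $\alpha$.

Realize the two distributions as squared norms under $P=\mathcal N(0,I)$ and $Q=\mathcal N(u,I)$, with $\|u\|^2=\psi$. By Cauchy–Schwarz,
$$(1-\alpha)^2\le Q(\text{reject})^2\le P(\text{reject})\,\mathbb E_P(dQ/dP)^2\le\alpha e^\psi .$$
Thus $\psi\ge\ln\frac9{16\alpha}\ge\frac15\ln\frac7\alpha\ge\iota/5$.

Their $\tilde\sigma_X^2$ has order $\sigma_X^2+L_X^2\ge1$, where $\sigma_X$ is the noise parameter. Also, there are at least $D$ non-root nodes: a node of in-degree $D$ and its non-root parents. Their exploration length sums over all nodes (their Section 3.1), so $\sum_{X,l}\tilde\sigma_X^2\psi_X^{(l)}=\Omega(D\iota)$, as required. ∎

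## F PROOF OF THEOREM 4.4

**The algorithm.** For one agent and singleton blocks, Algorithm 2 and equations (2)–(3) of Wu et al. read as follows. Each edge $l$ has statistics $(g_l,b_l)$, reset to $(\lambda,0)$ after exploration, with $\lambda>0$. On observing $(v,x)$ at a node that was not intervened on, the algorithm solves
$$\vartheta_l=\Pi_{[0,1]}\frac{b_l+v_l\hat x_l}{g_l+v_l^2},\qquad\hat x_l=x-\sum_{j\ne l}v_j\vartheta_j.\tag{9}$$
It then adds $(v_l^2,v_l\hat x_l)$ to $(g_l,b_l)$. System (9) has a unique solution, because it characterizes the minimum of the strictly convex function $\sum_l(g_l\vartheta_l^2-2b_l\vartheta_l)+(x-v\cdot\vartheta)^2$ on the unit cube.

The confidence interval of an edge is centered at $\vartheta_l$ and intersected with $[0,1]$. Its half-width depends only on $g_l,d_X,\sigma_X,\lambda,\delta$, and is at least $\sqrt{\lambda/g_l}$. By monotonicity, the algorithm plays a best intervention for the upper endpoints.

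**The instance.** Besides $X_1\equiv1$, take three deterministic children $W_1=W_2=X_1/2$ and $U_3=0.9X_1$. For $i=1,2$, let $U_i$ be independently uniform on $[0,W_i]$. The target has parents $U_1,U_2,U_3$ and equals $(U_2+U_3)/2$. Use $\sigma_X=1/2$ throughout.

Under any intervention setting nodes to $1$, the free variables among $U_1,U_2$ are independent and nonconstant, and all other parents are nonzero constants. Hence $\lambda_c>0$. The set $\{U_2,U_3\}$ earns $1$, whereas $S_0=\{U_1,U_2\}$ earns $y=0.95$. Break ties in favor of $S_0$.

Suppose that $S_0$ was played in the first $n\ge0$ rounds after exploration, and put $s=n/(\lambda+n)$. We show that it is played again. For $n=0$ every interval is $[0,1]$, so we may take the initial estimates to be zero.

**Edges into $Y$.** Every observation was $v=(1,1,0.9)$, $x=y$, so $g_l(k)=\lambda+kv_l^2$. Starting from $\vartheta(0)=0$ and $q_0=y$, define
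$$q_{k+1}=\frac{q_k}{1+\sum_lv_l^2/g_l(k)},\qquad\vartheta_l(k+1)=\vartheta_l(k)+\frac{v_lq_{k+1}}{g_l(k)}.$$
By induction,
$$q_k=y-v\cdot\vartheta(k)\in\Big[0,\frac{y\lambda}{\lambda+k}\Big],\qquad\vartheta_1(k)=\vartheta_2(k)\ge0.9\,\vartheta_3(k)\ge0 .$$
These vectors lie in the unit cube. Substitution shows that they solve (9), with $b_l(k)=g_l(k)\vartheta_l(k)$.

It follows that $\vartheta_1(n)\ge ys/3\ge0.3s$. The first two half-widths are equal and at least $\sqrt{1-s}\ge1-s$. The edges from $U_1$ and $U_2$ therefore have a common upper endpoint of at least $0.3$.

**The other edges.** The edges $W_i\to U_i$ have no data, so their upper endpoints are $1$. The edges into $W_1,W_2,U_3$ have estimates $s/2,\ s/2,\ 0.9s$ and a common half-width $h\ge1-s$. Without intervention, the optimistic mean of $U_1$ and of $U_2$ is thus $u=\min(1,s/2+h)$, and that of $U_3$ is $u'=\min(1,0.9s+h)$.

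Each intervened node raises at most one of these three means to $1$. Raising $U_1$ or $U_2$ gains at least $0.3(1-u)$, while raising $U_3$ gains at most $1-u'$. If $u'=1$, the last gain is zero. Otherwise $1-u'\le0.1s$ and $1-u\ge0.4s$, so the last gain is again the smallest. Hence $S_0$ is a maximizer and is played again, with regret $1/20$. ∎
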